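# Return Distributions Are Harder to Learn than Values: Sharp Separations for Distributional Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the minimax sample complexity of learning a return distribution with that of learning its mean, from on-policy data. Jin, Peng, Yang and Zhang proved upper bounds of the same order for the two tasks under linear function approximation, and concluded that the first is no harder than the second. We show that this conclusion fails for chains that mix faster than the horizon. Let $H$ be the effective horizon, $\tau$ a Doeblin mixing time, and $\lambda\lesssim\tau/H$ a lower bound on the eigenvalues of the feature covariance. Estimating the linear-categorical temporal difference (TD) fixed point to 1-Wasserstein accuracy $\varepsilon$ takes $\Theta(H\tau^2/(\lambda\varepsilon^2))$ independent transitions. Estimating its mean takes $\Theta((H^2+\tau^3/\lambda)/\varepsilon^2)$. The ratio reaches order $H$, and the gap persists along a Markovian trajectory. A second construction gives a separation for the true return distribution in the tabular case.

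**Keywords:** distributional reinforcement learning, temporal difference learning, linear function approximation, minimax lower bounds, mixing time

## 1 Introduction

Distributional policy evaluation (DPE) asks for the law of the discounted return of a fixed policy, whereas classical policy evaluation asks only for its mean [3]. An estimate that is accurate in the 1-Wasserstein distance has an accurate mean, so DPE is at least as hard as the classical task.

Several results suggest that it is no harder. In the tabular case, both minimax rates are cubic in the horizon $H=(1-\gamma)^{-1}$ [4, 5, 6]. With linear features, Peng et al. [2] introduced linear-categorical TD learning (*Linear-CTD*), and Jin et al. [1] accelerated it by variance reduction. Their guarantees do not depend on the support size $K$, and they have the same form as those for scalar TD learning [7].

This evidence leaves a question open. The tabular rates are attained on chains that take about $H$ steps to mix, where the mean is already expensive. The linear comparison is between upper bounds. When the chain mixes quickly, the value function becomes much easier to learn. Does the return distribution become easier by the same amount?

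We show that it does not, and we determine how far the bounds of [1] can be improved for such chains. The obstruction is the variance of the return. Correlations between nearby rewards affect the centered value function for about $\tau$ steps, but they accumulate in the variance for $H$ steps.

### 1.1 Contributions

- We prove a lower bound for the linear-categorical fixed point that exceeds the minimax complexity of its mean by a factor of up to $H/\tau$. It uses three features and holds for all large $K$, in both observation models of [1].
- We prove a matching upper bound. It is attained by *Linear-CTD* with step size $1/8$ and tail averaging, without variance reduction.
- We give a separation without misspecification. On rapidly mixing chains with $S$ states, the true return distribution needs about $H^2+SH$ independent transitions at constant accuracy, while about $H^2+S$ suffice for the value function.

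### 1.2 Organization

Section 2 sets up the problem and reviews earlier work. Section 3 treats linear features, Section 4 treats the tabular case, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Backgrounds

### 2.1 Notation

The letters $c,C$ denote positive universal constants, as do the constants hidden in $\lesssim$, $\gtrsim$, $\simeq$, $O$ and $\Theta$. A tilde over $O$ or $\Theta$ also hides logarithms of the problem parameters. Throughout,
$$2\le\tau\le H,\qquad \ell=\sqrt{H\tau},\qquad \kappa=H+\tau/\lambda .$$

### 2.2 Preliminaries

**Markov reward processes.** A fixed policy induces a kernel $\mathcal P(dr,ds'\mid s)$ with rewards in $[0,1]$. We write $F^\pi(s,\cdot)$ for the cumulative distribution function (CDF) of the return from $s$, and $V^\pi(s)$ for its mean.

**Assumption 1.** There is a probability measure $\nu$ on pairs $(r,s')$ such that $\mathcal P(\cdot\mid s)\ge\nu/\tau$ for every $s$.

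Under this assumption, two copies of the process can be coupled to merge with probability $1/\tau$ at each step. Hence there is a unique stationary law $\mu$, and
$$\|\mathbb P(s_k\in\cdot\mid s_0=s)-\mu\|_{\rm TV}\le(1-1/\tau)^k. \tag{1}$$
Unless stated otherwise, $(s,r,s')$ is a transition with $s\sim\mu$. Put $\bar r=\mathbb Er$ and $\tilde r=r-\bar r$.

**Observation models.** We follow [1]. In the *generative model setting*, the learner sees $n$ independent copies of $(s,r,s')$. In the *Markovian setting*, it sees $n$ consecutive transitions of a stationary trajectory.

**Linear-categorical parameterization.** Let $\iota=H/K$, and call $[k\iota,(k+1)\iota)$, $k\in\mathbb Z$, the $k$th cell. A *step function* is constant on each cell. Given features $\phi(s)\in\mathbb R^d$, define
$$F_\theta(s,x)=\phi(s)^\top\theta(k)+\frac{k+1}{K+1}\qquad\text{on cell }k\in\{0,\dots,K-1\},$$
with $F_\theta=0$ for $x<0$ and $F_\theta=1$ for $x\ge H$. This is the CDF of a signed measure of mass one.

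Let $T_rf$ be the step function obtained by averaging $x\mapsto f((x-r)/\gamma)$ over each cell. On CDFs, $T_r$ moves an atom from $x$ to $r+\gamma x$ and splits it between the adjacent grid points, preserving its mean. The distributional TD error is
$$\delta[F]=F(s)-T_rF(s').$$
The fixed point $F^\star=F_{\theta^\star}$ is the unique solution [1, Proposition 2] of
$$\mathbb E\big[\phi(s)\,\delta[F^\star](x)\big]=0\qquad\text{for all }x. \tag{2}$$
On each observed transition, *Linear-CTD* subtracts $\alpha\,\phi(s)\,\delta[F_\theta](k\iota)$ from $\theta(k)$, for every $k$.

The scalar TD fixed point $V^\star$ is the function in the span of the features that satisfies $\mathbb E[\phi(s)(V^\star(s)-r-\gamma V^\star(s'))]=0$.

**Sample complexity.** Let $\mathcal C(H,\tau,\lambda)$ be the class of instances that satisfy Assumption 1 and
$$\|\phi(s)\|\le1,\qquad \phi_1\equiv1/\sqrt2,\qquad \mathbb E[\phi(s)\phi(s)^\top]\succeq\lambda I.$$
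The first feature is an intercept. Integrating (2) over $x$ therefore shows that $V^\star(s)$ is the mean of $F^\star(s)$.

Value errors are measured in $L^2(\mu)$. As in [1], a difference $Z$ of CDFs is measured by the weighted 1-Wasserstein norm
$$W(Z)=\Big(\mathbb E\Big(\int|Z(s,x)|\,dx\Big)^2\Big)^{1/2}.$$
Let $n_{\rm dist}(\varepsilon)$ be the least $n$ for which some estimator of $F^\star$ has error at most $\varepsilon$ with probability at least $3/4$, on every instance of the class. Define $n_{\rm val}(\varepsilon)$ in the same way for $V^\star$. Estimators observe the states and know $\phi,H,K,\tau,\lambda$.

### 2.3 Related Works

**Distributional TD learning.** The tabular equivalence between distributions and means was proved in [4, 5]. Kaya and Hashemi [6] obtain it for standard categorical TD along a trajectory. Their rate is minimax optimal when the class allows mixing times of order $H$.

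For linear features, the explicit bound of [1] is $\widetilde O(H^2(1+\|\theta^\star\|_{V_1}^2)/(\lambda\varepsilon^2))$. Their parameter norm $\|\theta^\star\|_{V_1}$ is of order $H$ already when all rewards vanish. They also prove an instance-dependent asymptotic lower bound in the Cramér distance. Our results contradict none of these bounds. We know of no published minimax separation between the two on-policy tasks in the 1-Wasserstein distance.

**Mixing in scalar policy evaluation.** Liu and Olshevsky [8], building on Ollivier [9], used Dirichlet forms to show that the horizon mainly affects the constant component of the value function. They proposed estimating that component separately, and Proposition 1 uses both ideas. Wang, Blanchet and Glynn [10] obtain improved discounted rates under Doeblin conditions. Duan and Wainwright [11] study how mixing interacts with misspecification.

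**Techniques.** We use iterate averaging [12], thinning of trajectories [13], and Lindeberg's method for martingales [14]. The rotating states in our first construction resemble the chain of Diaconis, Holmes and Neal [15].

*Table 1. Sample complexity on $\mathcal C(H,\tau,\lambda)$ in the generative model setting, under the conditions of Corollary 1.*

| Result | Target | Sample complexity |
|---|---|---|
| Jin et al. [1], explicit bound | $F^\star$ | $\widetilde O\big(H^4/(\lambda\varepsilon^2)\big)$ |
| This work | $F^\star$ | $\Theta\big(H\tau^2/(\lambda\varepsilon^2)\big)$ |
| This work | $V^\star$ | $\Theta\big((H^2+\tau^3/\lambda)/\varepsilon^2\big)$ |

## 3 Minimax Analysis of Linear-Categorical TD Learning

### 3.1 Lower Bound

**Theorem 1.** *Let $\lambda\le1/8$ and $K\ge H^{3/2}$. In the generative model setting,*
$$n_{\rm dist}(\varepsilon)\gtrsim\frac{H^2+H\tau^2/\lambda}{\varepsilon^2}\quad\text{for }\varepsilon\le c\ell,\qquad 
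n_{\rm val}(\varepsilon)\gtrsim\frac{H^2+\tau^3/\lambda}{\varepsilon^2}\quad\text{for }\varepsilon\le c\tau.$$
*In the Markovian setting, both bounds hold with an additional factor $\tau$.*

The proof is in Appendix C. We perturb the dynamics on rare states, which changes $V^\star$ by some amount $e$ and leaves its average fixed. The variance of $F^\star$ then changes by about $He$. Its standard deviation is about $\ell$, so $F^\star$ moves by about $He/\ell=e\sqrt{H/\tau}$. Since $F^\star$ is signed, this last step needs a localization estimate, which Lemma 1 supplies.

### 3.2 Upper Bound

**Theorem 2.** *Let $K\ge H$. In the generative model setting, run Linear-CTD with $\theta_0=0$ and $\alpha=1/8$. Let $\bar\theta$ be the average of $\theta_n,\dots,\theta_{2n-1}$. If $n\ge C\kappa\log\kappa$, then on every instance of $\mathcal C(H,\tau,\lambda)$,*
$$\mathbb E\,W(F_{\bar\theta}-F^\star)^2\lesssim\frac{H\tau\kappa}{n}=\frac{H^2\tau+H\tau^2/\lambda}{n}.$$

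**Proposition 1.** *In the same setting and for the same $n$, there is an estimator $\widehat V$ that uses $3n$ transitions and satisfies*
$$\mathbb E\|\widehat V-V^\star\|_{L^2(\mu)}^2\lesssim\frac{H^2+\tau^2\kappa}{n}.$$

Both proofs are in Appendix B. The analysis in [1] passes from the Cramér distance to $W$ by Cauchy–Schwarz on an interval of length $H$. We show that the error is concentrated on an interval of length about $\ell$. The algorithm does not need to know this interval.

### 3.3 The Separation

**Corollary 1.** *Let $\lambda\le\min\{1/8,\tau/H\}$, $K\ge H^{3/2}$ and $\varepsilon\le c\tau/\sqrt{\log\kappa}$. In the generative model setting,*
$$n_{\rm dist}(\varepsilon)\simeq\frac{H\tau^2}{\lambda\varepsilon^2},\qquad 
n_{\rm val}(\varepsilon)\simeq\frac{H^2+\tau^3/\lambda}{\varepsilon^2},\qquad 
\frac{n_{\rm dist}}{n_{\rm val}}\simeq\min\Big\{\frac H\tau,\frac{\tau^2}{\lambda H}\Big\}.$$
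*In the Markovian setting, both complexities are multiplied by $\tau$, up to a logarithmic factor.*

For bounded $\tau$, the bounds of Sections 3.1 and 3.2 match for every $\lambda\le1/8$ and give
$$n_{\rm dist}\simeq\frac{H^2+H/\lambda}{\varepsilon^2},\qquad n_{\rm val}\simeq\frac{H^2+1/\lambda}{\varepsilon^2}.$$
The ratio is of order $H$ once $\lambda\le H^{-2}$. Since $\lambda\le1/d$, this includes every class with at least $H^2$ features.

The proof of Proposition 1 uses the Doeblin condition only for the state chain. The separation therefore persists if Assumption 1 is weakened in that way.

## 4 A Separation without Misspecification

The target in Section 3 is a TD fixed point, as in [1], and the hard instances are misspecified. We now consider all processes with at most $S$ states that satisfy Assumption 1. The targets are the true $F^\pi$ and $V^\pi$, with the same losses. No lower bound on $\mu$ is assumed.

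**Theorem 3.** *Let $S\ge C$, $2\log S\le\tau\le H$ and $\varepsilon\le c\ell$. Parts (a)–(c) concern the generative model setting.*

*(a)* $\displaystyle n_{\rm dist}(\varepsilon)\gtrsim\frac{SH\tau^2}{\varepsilon(\varepsilon+\tau)\log S}$.

*(b)* $n_{\rm val}(\varepsilon)=\widetilde O\big((H^2+S\tau^5)/\varepsilon^2\big)$. *If $\varepsilon\ge2\tau$, then $n_{\rm val}(\varepsilon)\lesssim H^2/\varepsilon^2$.*

*(c) If $\varepsilon\ge C\tau\log^2H$, then* $n_{\rm dist}(\varepsilon)=\widetilde O\big((H^2+SH\tau^5)/\varepsilon^2\big)$.

*(d) In the Markovian setting, if $\varepsilon\ge2\tau$, then* $n_{\rm dist}(\varepsilon)=\widetilde O(H^2\tau/\varepsilon^2)$.

The proof is in Appendix D. To read the theorem, take $\tau\simeq\log S$. A single state with Bernoulli rewards already forces order $H^2/\varepsilon^2$ samples.

At constant accuracy and for $S\ge H^2$, parts (a) and (b) again give a gap of order $H$, up to logarithms. In the range of part (c), the distributional rate is $\widetilde\Theta((H^2+SH)/\varepsilon^2)$, while the value rate does not depend on $S$.

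By part (d), a trajectory removes the dependence on $S$ in this range. Independent transitions can thus be far less informative than dependent ones, because they hide the correlations between rewards.

## 5 Concluding Remarks

Fast mixing helps value estimation more than it helps distributional estimation. Under the conditions of Corollary 1, the factor $H^4$ in the bound of [1] can be reduced to $H\tau^2$ and no further. Three questions remain open.

- For $\lambda>\tau/H$ and unbounded $\tau$, our bounds differ by a factor of at most $\tau$, in the terms that do not involve $\lambda$.
- Theorem 2 uses a minorization of the pair $(r,s')$. This follows from a minorization of the state chain when the reward is generated by the arrival state. We have not proved the theorem for general rewards that depend on the departure state.
- Theorem 3 does not determine the powers of $\tau$, or the rate for $\varepsilon<\tau$.

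## Appendix A Technical Lemmas

Assume $K\ge H$, so that $\iota\le1$. Put $L=10\ell$ and $w_0(y)=1+(y/L)^4$. Let $y_k$ be the midpoint of cell $k$ minus $H\bar r$, and let $w$ be the step function equal to $w_0(y_k)$ on cell $k$. Since $|w_0'|\le3w_0/L$, the function $w_0$ changes by a factor of at most $2$ over distance one.

Write $\langle f,g\rangle_w=\int wfg$. Let $Z(s)$ be a bounded family of step functions that vanish outside $[0,H)$. Define
$$\|Z\|^2=\mathbb E\|Z(s)\|_w^2,\qquad Z^\circ=\mathbb EZ(s),\qquad Z^\perp=Z-Z^\circ,$$
$$\mathcal E(Z)=\mathbb E\langle Z(s),\delta[Z]\rangle_w,\qquad \mathcal D(Z)=\mathbb E\|\delta[Z]\|_w^2.$$
The definition of $\mathcal D$ also applies to $F_\theta$, since $\delta[F_\theta]$ vanishes outside $[0,H)$.

**Lemma 1 (Weighted coercivity).** *We have*
$$\|Z\|^2\le8H\mathcal E(Z),\qquad \mathcal D(Z)\le4\mathcal E(Z),\qquad \|Z^\perp\|^2\le4\tau\mathcal E(Z). \tag{3}$$
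*Moreover, $W(Z)^2\lesssim\ell\|Z\|^2$.*

*Proof.* The law of $(s,(r,s'))$ dominates $\tau^{-1}\mu\otimes\nu$. Under this product law, $Z(s)$ and $T_rZ(s')$ are independent. Hence
$$\|Z^\perp\|^2\le\tau\mathcal D(Z). \tag{4}$$

Let $f$ take the value $f_k$ on cell $k$, and let $J_k$ be the image of that cell under $x\mapsto r+\gamma x$. By Jensen's inequality,
$$\|T_rf\|_w^2\le\sum_kf_k^2\int_{J_k}w.$$
The interval $J_k$ has length $\gamma\iota$ and center $H\bar r+\tilde r+\gamma y_k$. Enlarge it to a concentric interval $J_k'$ of length $\iota$. The added part is a fraction $1/H$ of $J_k'$, and $w$ varies on $J_k'$ by a factor of at most $2$. Therefore
$$\int_{J_k}w\le\Big(1-\frac1{2H}\Big)\int_{J_k'}w=\Big(1-\frac1{2H}\Big)\,\iota\,\mathbb E_\zeta\, w_0(\gamma y_k+\tilde r+\zeta).$$
Here $\zeta$ is the displacement caused by rounding the center randomly to an adjacent midpoint, with $\mathbb E\zeta=0$ and $|\zeta|\le1$.

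For $|e|\le1$ we have $1+(t+e)^4\le(1+t^4)(1+7e^2)+4t^3e$. Taking $t=\gamma y_k/L$ and $e=(\tilde r+\zeta)/L$ gives
$$\mathbb E_\zeta\, w_0(\gamma y_k+\tilde r+\zeta)\le(1+14L^{-2})\,w_0(y_k)+c_k\tilde r/L,$$
where $c_k=4t^3$ does not depend on $r$, and $|c_k|\le3w_0(y_k)$.

Since $\mathbb E\tilde r=0$ and $|\tilde r|\le1$,
$$\big|\mathbb E[\tilde rZ_k(s')^2]\big|=\big|\mathbb E[\tilde r\,Z_k^\perp(s')(Z_k(s')+Z_k^\circ)]\big|\le2\|Z_k^\perp\|_{L^2(\mu)}\|Z_k\|_{L^2(\mu)}.$$
Sum over $k$, then apply (4) and Young's inequality:
$$\begin{aligned}\mathbb E\|T_rZ(s')\|_w^2&\le\Big(1-\frac1{2H}+\frac{14}{L^2}\Big)\|Z\|^2+\frac6L\|Z\|\|Z^\perp\|\\&\le\Big(1-\frac1{2H}+\frac{14+18\tau}{L^2}\Big)\|Z\|^2+\frac12\mathcal D(Z).\end{aligned}$$
We have $(14+18\tau)/L^2\le1/(4H)$. Consequently,
$$2\mathcal E(Z)=\mathcal D(Z)+\|Z\|^2-\mathbb E\|T_rZ(s')\|_w^2\ge\frac12\mathcal D(Z)+\frac{\|Z\|^2}{4H}.$$
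Together with (4), this proves (3). The last claim follows from Cauchy–Schwarz and $\int1/w\lesssim\ell$. ∎

**Lemma 2 (Noise at the fixed point).** *We have $\mathcal D(F^\star)\lesssim\ell/H$. For $\theta_0=0$, we also have $\|F^\star-F_{\theta_0}\|^2\lesssim H^3$.*

*Proof.* Choose an interval of length $\ell$ inside $[0,H]$ that contains $H\bar r$. Let $\Gamma$ be a smooth CDF that rises from $0$ to $1$ on this interval, with $|\Gamma'|\lesssim\ell^{-1}$ and $|\Gamma''|\lesssim\ell^{-2}\le H^{-1}$. Let $G$ be the step function that agrees with $\Gamma$ at cell midpoints.

Fix a midpoint $x$ and put $z=(x-r)/\gamma$. Then $T_rG(x)$ is the average of $G$ over the interval of length $\iota/\gamma$ centered at $z$. The average over its central part of length $\iota$ is a linear interpolant of $\Gamma$ at $z$. The remaining part has relative length $1/H$. Thus $T_rG(x)=\Gamma(z)+O(1/H)$.

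If $|x-H\bar r|>\ell+3$, then $T_rG(x)=G(x)$. Otherwise $w(x)\lesssim1$ and $z-x=-\tilde r/\gamma+O(\ell/H)$, so Taylor's formula gives
$$\delta[G](x)=\tilde r\,\Gamma'(x)/\gamma+O(1/H).$$
It follows that $\|\delta[G]\|_w^2\lesssim1/\ell$ for every $r$, and that $\|\mathbb E\delta[G]\|_w^2\lesssim\ell/H^2$.

Because of the intercept, $Z=F^\star-G$ is linear in the features. By (2), (3) and the identity $\tau/\ell=\ell/H$,
$$\mathcal E(Z)=-\mathbb E\langle Z(s),\delta[G]\rangle_w\lesssim\frac{\sqrt\ell}{H}\|Z^\circ\|+\frac{\|Z^\perp\|}{\sqrt\ell}\lesssim\sqrt{\mathcal E(Z)\,\ell/H}.$$
Hence $\mathcal E(Z)\lesssim\ell/H$, and $\mathcal D(F^\star)\le2\mathcal D(Z)+2\mathcal D(G)\lesssim\ell/H$.

Finally, $\|Z\|^2\lesssim\ell$ by (3), and $\|G-F_{\theta_0}\|^2\le H\max_{[0,H)}w\lesssim H^3$. ∎

**Lemma 3 (Averaging).** *Let $u_t$ be i.i.d. affine maps on a Euclidean space with norm $|\cdot|$. Suppose their mean $u$ vanishes at $\theta^\star$. Put $\mathcal E(\Delta)=\langle\Delta,u(\theta^\star+\Delta)\rangle$, and suppose that for all $\Delta$,*
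$$|\Delta|^2\le32\kappa\,\mathcal E(\Delta),\qquad \mathbb E|u_t(\theta^\star+\Delta)|^2\le8\mathcal E(\Delta)+2D.$$
*Let $\theta_t=\theta_{t-1}-u_t(\theta_{t-1})/8$, with $|\theta_0-\theta^\star|^2\lesssim\kappa^5D$. For $n\ge C\kappa\log\kappa$, the average $\bar\theta$ of $\theta_n,\dots,\theta_{2n-1}$ satisfies $\mathbb E\,\mathcal E(\bar\theta-\theta^\star)\lesssim\kappa D/n$.*

*Proof.* Put $\Delta_t=\theta_t-\theta^\star$. Expanding the square gives
$$\mathbb E|\Delta_t|^2\le\mathbb E|\Delta_{t-1}|^2-\tfrac18\mathbb E\,\mathcal E(\Delta_{t-1})+D/32. \tag{5}$$
Hence $\mathbb E|\Delta_t|^2\le e^{-t/(256\kappa)}|\Delta_0|^2+8\kappa D$, which is $O(\kappa D)$ for $t\ge n$. Summing (5) then gives $\sum_{t=n}^{2n-1}\mathbb E\,\mathcal E(\Delta_t)\lesssim nD$.

Since $u$ is affine,
$$u(\bar\theta)=\frac8n(\Delta_n-\Delta_{2n})-\frac1n\sum_{t=n+1}^{2n}(u_t-u)(\theta_{t-1}).$$
The summands are martingale differences, so $\mathbb E|u(\bar\theta)|^2\lesssim\kappa D/n^2+D/n\lesssim D/n$. By Cauchy–Schwarz and the first hypothesis, $\mathcal E(\bar\theta-\theta^\star)\le32\kappa|u(\bar\theta)|^2$. ∎

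## Appendix B Proofs of the Upper Bounds

**Proof of Theorem 2.** Give the parameters the norm $|\Delta|^2=\iota\sum_kw_0(y_k)\|\Delta(k)\|^2$. Let $u_t(\theta)=\phi(s)\delta[F_\theta]$, evaluated on the $t$th transition. With $Z=\phi^\top\Delta$, the form $\mathcal E(\Delta)$ of Lemma 3 equals $\mathcal E(Z)$.

Write $\Delta=\sqrt2Z^\circ e_1+\Delta'$, so that $\phi^\top\Delta'=Z^\perp$. By (3),
$$|\Delta|^2\le4\|Z^\circ\|^2+2\|Z^\perp\|^2/\lambda\le32\kappa\,\mathcal E(Z),$$
$$\mathbb E|u_t(\theta^\star+\Delta)|^2\le2\mathcal D(Z)+2\mathcal D(F^\star)\le8\mathcal E(Z)+2\mathcal D(F^\star).$$
By Lemma 2 we may take $D=C\ell/H$, and $|\theta_0-\theta^\star|^2\lesssim H^3/\lambda\lesssim\kappa^5D$. Lemmas 1 and 3 now give
$$\mathbb E\,W(F_{\bar\theta}-F^\star)^2\lesssim\ell H\cdot\frac{\kappa\ell}{Hn}=\frac{H\tau\kappa}{n}.\qquad∎$$

**Proof of Proposition 1.** For scalar $Z$, use the $L^2(\mu)$ norm and set
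$$\mathcal E(Z)=\mathbb E[Z(s)(Z(s)-\gamma Z(s'))],\qquad \mathcal D(Z)=\mathbb E(Z(s)-\gamma Z(s'))^2.$$
Inequality (4) holds as before, and $2\mathcal E(Z)=\mathcal D(Z)+(1-\gamma^2)\|Z\|^2$. So (3) holds too.

The intercept equation shows that $v=V^\star-H\bar r$ has mean zero. Hence $\mathcal E(v)=\mathbb E[v(s)\tilde r]\le\|v\|\le2\sqrt{\tau\mathcal E(v)}$. This gives $\mathcal E(v)\lesssim\tau$ and $\|v\|\lesssim\tau$. The TD error $v(s)-\gamma v(s')-\tilde r$ therefore has second moment $O(\tau)$.

Run scalar linear TD from zero with step size $1/8$. The initial squared parameter error is $O(H^2/\lambda)$. As in the previous proof, Lemma 3 applies, now with $D=C\tau$. By (3), the averaged iterate $\bar V$ satisfies $\mathbb E\|(\bar V-V^\star)^\perp\|^2\lesssim\tau^2\kappa/n$.

Using $n$ further transitions, set
$$\widehat V=\bar V+\frac1n\sum_{i}\big(Hr_i-\bar V(s_i)\big).$$
This changes only the constant component. Given $\bar V$, the $\mu$-mean of $\widehat V-V^\star$ is centered, with variance at most $2(H^2+\|\bar V^\perp\|^2)/n$. Since $\mathbb E\|\bar V^\perp\|^2\lesssim\tau^2\le H^2$, the claim follows. ∎

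**Proof of Corollary 1.** Here $\kappa\simeq\tau/\lambda$, and the condition on $\varepsilon$ absorbs the requirement $n\ge C\kappa\log\kappa$. Markov's inequality gives the generative upper bounds with failure probability $1/8$.

In the Markovian setting, keep one transition, discard the next $\lceil\tau\log(8N)\rceil$, and repeat until $N$ transitions are kept. By (1), their law is within total variation $1/8$ of an independent sample. Theorem 1 supplies the lower bounds. ∎

## Appendix C Proof of Theorem 1

### C.1 The Instances

Put $p=4\lambda\le1/2$, $\rho=1-1/\tau$, $J=\lceil4\sqrt\tau\rceil\ge6$ and $\vartheta=2\pi/J$. The states are pairs $(u,j)\in\{0,1,-1\}\times\mathbb Z_J$. For $q\in[1/2,1]$, let $\mu_q$ make $j$ uniform and independent of $u$, with
$$\mu_q(u=0)=1-p,\qquad \mu_q(u=\pm1)=\frac p2\Big(1\pm\frac q{\sqrt\tau}\Big).$$
With probability $\rho$, the chain moves from $(u,j)$ to $(u,j+u)$. Otherwise it draws a new state from $\mu_q$. The reward on arrival at $(u',j')$ is
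$$r=\tfrac12+\tfrac12\mathbf 1\{u'=0\}\cos(\vartheta j').$$
Then $\mu_q$ is stationary, $\bar r=1/2$, and Assumption 1 holds.

Let $g(u,j)=e^{i\vartheta j}$ if $u=0$, and $g(u,j)=p^{-1/2}e^{i\vartheta j}$ otherwise. Take
$$\phi=2^{-1/2}\big(1,\ \sqrt p\operatorname{Re}g,\ \sqrt p\operatorname{Im}g\big).$$
We have $\|\phi\|\le1$. The feature covariance is diagonal, with entries $1/2$, $\lambda(2-p)$ and $\lambda(2-p)$. So the instance belongs to $\mathcal C(H,\tau,\lambda)$.

We compare $q=1/2$ with $q=1/2+h$, where $0<h\le1/2$. From now on, subscripts $0$ and $1$ refer to these two instances. We use two facts.

- **(F1)** The laws of $\phi(s)$ and of $(r,\phi(s'))$ do not depend on $q$. In particular, the norms of a function of the features agree in the two instances.
- **(F2)** We have $|\mu_1/\mu_0-1|\le2h/\sqrt\tau<3/4$. The same bound holds for the ratio of the transition kernels. Hence the likelihood ratio of $(s,r,s')$ is within $6h/\sqrt\tau$ of one.

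### C.2 Distance between the Fixed Points

*Step 1: the means.* The function $v=V^\star-H/2$ is centered, so $v=\operatorname{Re}(\beta g)$ for some $\beta\in\mathbb C$. Test the scalar fixed-point equation against the complex conjugate of $g(s)$. Since $\sum_je^{2i\vartheta j}=0$, we obtain
$$\frac\beta2(a-iqb)=\frac{\rho(1-p)}4,$$
where
$$a=(1-p)(1-\gamma\rho)+1-\gamma\rho\cos\vartheta,\qquad b=\frac{\gamma\rho\sin\vartheta}{\sqrt\tau}.$$
Both $a$ and $b$ are of order $1/\tau$. Therefore
$$\operatorname{Re}\beta=\frac{\rho(1-p)a}{2(a^2+q^2b^2)}$$
decreases in $q\in[1/2,1]$ at a rate of order $\tau$. It follows that
$$|\operatorname{Re}\beta_1-\operatorname{Re}\beta_0|\gtrsim h\tau,\qquad \|V_1^\star-V_0^\star\|_{L^2(\mu_0)}\gtrsim h\tau. \tag{6}$$

*Step 2: the second moments.* Put $Z=F_1^\star-F_0^\star$ and $y=x-H/2$. In each instance, let $M=\mathbb E\int y^2\,F^\star(s,dx)$.

Splitting a unit atom at a point $z$ of cell $k$ increases its second moment by $\chi(z)=(z-k\iota)((k+1)\iota-z)$. The function $\chi$ is $\iota$-Lipschitz. The intercept coordinate of (2) says that $\mathbb EF^\star(s)=\mathbb ET_rF^\star(s')$. Taking second moments gives
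$$(1-\gamma^2)M=\mathbb E\tilde r^2+2\gamma\,\mathbb E[\tilde r\,v(s')]+\mathbb E\int\chi(r+\gamma x)\,F^\star(s',dx).$$
Here $\mathbb E[\tilde r\,v(s')]=(1-p)\operatorname{Re}\beta/4$. By (F1), the first term on the right is the same in both instances, and the last term changes by at most $\iota W(Z)$. Multiplying by $H$ and using (6),
$$|M_1-M_0|+H\iota\,W(Z)\gtrsim h\ell^2. \tag{7}$$

*Step 3: localization.* Equation (2), applied in each instance, gives
$$\mathcal E_1(Z)=(\mathbb E_0-\mathbb E_1)\langle Z(s),\delta[F_0^\star]\rangle_w.$$
By (F1), $\mathbb E_0\delta[F_0^\star]=\mathbb E_1\delta[F_0^\star]$, so we may replace $Z$ by $Z^\perp$ on the right. Now (F2) and Lemmas 1 and 2 give
$$\mathcal E_1(Z)\le\frac{6h}{\sqrt\tau}\|Z^\perp\|\sqrt{\mathcal D_0(F_0^\star)}\lesssim h\sqrt{\mathcal E_1(Z)\,\ell/H}.$$
Hence $\|Z\|^2\le8H\mathcal E_1(Z)\lesssim h^2\ell$.

*Step 4: conclusion.* Integration by parts gives $M_1-M_0=-2\,\mathbb E\int yZ\,dx$. For $A\ge1$, split this integral at $|y|=A\ell$. Since $\int_{|y|>A\ell}y^2/w\lesssim\ell^3/A$, Cauchy–Schwarz and Step 3 yield
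$$|M_1-M_0|\le2A\ell\,W(Z)+Ch\ell^2/\sqrt A.$$
Also $H\iota\le\sqrt H\le\ell$. Taking $A$ to be a large universal constant, we conclude from (7) that
$$W(F_1^\star-F_0^\star)\gtrsim h\ell. \tag{8}$$

### C.3 The Testing Argument

Take $h=C\varepsilon/\ell$ for the distribution and $h=C\varepsilon/\tau$ for the value. By (8) and (6), the two targets are more than $3\varepsilon$ apart. Since $\mu_1\ge\mu_0/4$, no output is $\varepsilon$-accurate for both instances. A successful estimator thus forces the two data laws to have total variation at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is then at least $1/2$.

By the chi-square bound,
$$\mathrm{KL}(\mu_1\|\mu_0)\le\xi:=4ph^2/\tau\le1/4.$$
By convexity, the divergence between the two kernels at any state is at most $\xi/\tau$. Rewards are functions of the states. So the divergence between the data laws is at most $2n\xi$ in the generative model setting, and at most $\xi+n\xi/\tau$ in the Markovian setting. This forces $n\gtrsim\tau/(\lambda h^2)$ and $n\gtrsim\tau^2/(\lambda h^2)$ respectively, which are the terms involving $\lambda$.

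For the remaining term, take the states $\{0,1\}$, the reward $r=s'$ and the single feature $1/\sqrt2$. With probability $1/\tau$, the state is redrawn from a Bernoulli law with parameter $1/2$ or $1/2+h$. Otherwise it stays in place. The means of the two fixed points differ by $Hh$, so the targets are at least $Hh$ apart in both losses. The same argument, with $h=4\varepsilon/H$ and $\xi=4h^2$, gives $n\gtrsim H^2/\varepsilon^2$ and $n\gtrsim H^2\tau/\varepsilon^2$ respectively. ∎

## Appendix D Proof of Theorem 3

### D.1 Part (a)

*Construction.* Let $k=\lceil\log(4S)\rceil\le\tau$, $N=\lfloor(S-5)/(2k)\rfloor$ and $0<q\le1/\tau$. The states are a hub $o$, four states $A_\sigma,B_\sigma$ with $\sigma=\pm1$, and corridor states $(i,j,\sigma)$ with $1\le i\le N$ and $1\le j\le k$. An instance is specified by signs $b_{ij}$.

The hub moves to each $A_\sigma$ with probability $q/2$, and otherwise stays in place. Every other state returns to $o$ with probability $1/\tau$. Its remaining probability is assigned as follows.

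- $A_\sigma$ moves to each $(i,1,\sigma)$ with probability $1/(\tau N)$, and otherwise stays.
- $(i,j,\sigma)$ moves to $(i,j+1,b_{ij}\sigma)$, where $(i,k+1,\sigma)$ means $B_\sigma$.
- $B_\sigma$ stays.

The reward is $(1+\sigma)/2$ on arrival at $A_\sigma$ or $B_\sigma$, and $1/2$ elsewhere. Assumption 1 holds with $\nu$ the point mass at $(1/2,o)$.

By symmetry in $\sigma$, the stationary law does not depend on $b$. Balancing flows gives $\mu(o)=1/(1+q\tau)\ge1/2$, and shows that each pair $(i,j,\pm1)$ has total mass at most $q/N$.

Under the prior $\Pi_\pm$, the rows of $b$ are independent and uniform subject to $\prod_jb_{ij}=\pm1$.

*The priors are hard to distinguish.* Condition on the $n$ starting states. The outcomes depend on $b_{ij}$ only if $(i,j,\pm1)$ was sampled. Any proper subset of a row is uniform under both priors. So the conditional data laws agree unless all $k$ positions of some corridor were sampled. If $n\le N/(eq)$, this event has probability at most
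$$N(nq/N)^k\le Se^{-k}\le1/4. \tag{9}$$

*The return laws are far apart.* From a stationary start, the return is distributed as $(H+Y_\pm)/2$, where
$$Y_\pm=\sum_e\sigma_e(\alpha_e\pm\beta_e).$$
The sum runs over excursions from $o$. The quantities $\alpha_e$ and $\beta_e$ are the discounted times that excursion $e$ spends in the $A$ and $B$ states. Their joint law does not depend on $b$. The signs $\sigma_e$ are uniform, mutually independent, and independent of these times.

Put $z=Hq$. An excursion starts at step $t$ with probability at least $q/2$. Given this, with probability at least $c$ it spends between $\tau$ and $2\tau$ steps in $A$, crosses a corridor, and spends at least $\tau$ steps in $B$. Since $k\le\tau\le H$, we then have $\alpha_e\beta_e\gtrsim\gamma^{2t}\tau^2$. Therefore
$$\mathbb EY_+^2-\mathbb EY_-^2=4\,\mathbb E\sum_e\alpha_e\beta_e\gtrsim z\tau^2.$$

To bound fourth moments, generate independently for each $t$ the excursion that would start if the chain were at $o$ at that step. Let $X_t$ be its squared length, which is zero with probability $1-q$. Let $X$ be the squared remaining length of the excursion in progress at time zero, which exists with probability at most $q\tau\le z$. Excursion lengths are geometric with mean $\tau$. Averaging over the signs first,
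$$\mathbb EY_\pm^4\le3\,\mathbb E\Big(X+\sum_t\gamma^{2t}X_t\Big)^2\lesssim\tau^4(z+z^2).$$
The function $\min\{y^2,R^2\}$ is $2R$-Lipschitz and differs from $y^2$ by at most $y^4/R^2$. Taking $R=C\tau\sqrt{1+z}$ gives
$$W_1(Y_+,Y_-)\gtrsim\frac{\tau z}{\sqrt{1+z}}.$$

*Conclusion.* Choose $z=C(\varepsilon/\tau+\varepsilon^2/\tau^2)$, so that the two stationary return laws are more than $2\varepsilon$ apart. The condition $\varepsilon\le c\ell$ ensures $q\le1/\tau$.

The $\mu$-average of an $\varepsilon$-accurate estimate is within $\varepsilon$ of the stationary return law. A successful estimator therefore forces the two data laws to have total variation at least $1/2$. By (9), this requires $n>N/(eq)\gtrsim SH/(z\log S)$. ∎

### D.2 Part (b)

Put $v=V^\pi-H\bar r$ and $v_j(s)=\sum_{t<j}\gamma^t\,\mathbb E[\tilde r_t\mid s_0=s]$. By (1), $|v|\le\tau$, $|v_j|\le\tau$ and $|v-v_m|\le\tau e^{-m/\tau}$.

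Let $\hat r$ be the mean of $n$ rewards. For $\varepsilon\ge2\tau$, the constant estimator $H\hat r$ proves the second claim.

In general, take $m=\lceil\tau\log n\rceil$ fresh batches of size $\lceil n/m\rceil$, and set $\hat v_0=0$. Let $\hat v_{j+1}(s)$ be the average of $r-\hat r+\gamma\hat v_j(s')$ over the $N_s$ transitions from $s$ in batch $j+1$. Use zero if $N_s=0$, and clip the result to $[-\tau,\tau]$.

Before clipping, the mean squared sampling error in $L^2(\mu)$ is at most
$$C\tau^2\sum_s\mu(s)\,\mathbb E\frac1{N_s+1}\lesssim\frac{\tau^2Sm}n.$$
The transition operator is nonexpansive in $L^2(\mu)$, and clipping cannot increase the distance to $v_{j+1}$. The error in $\hat r$ adds $O(n^{-1/2})$ per step. Summing over the $m$ steps,
$$\mathbb E^{1/2}\|\hat v_m-v\|_{L^2(\mu)}^2=\widetilde O\big(\sqrt{S\tau^5/n}\big). \tag{10}$$
The estimator $H\hat r+\hat v_m$ and Markov's inequality give the first claim. ∎

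### D.3 Part (c)

By the coupling behind (1), each $F^\pi(s)$ is within $\tau$ in $W_1$ of the stationary return law. We show that this law is nearly Gaussian, and then estimate the Gaussian.

Along a stationary trajectory, let $d_t=\tilde r_t+\gamma v(s_{t+1})-v(s_t)$. These are martingale differences with $|d_t|\le3\tau$ and a common variance $\sigma^2$. Put $M_t=\sum_{j<t}\gamma^jd_j$. The return equals $H\bar r+v(s_0)+M_\infty$.

Let $\omega_t=1+\sigma^2\sum_{j\ge t}\gamma^{2j}$. For a 1-Lipschitz function $f$, let $f_t$ be its convolution with $\mathcal N(0,\omega_t)$. Then $|f_t''|\lesssim1$ and $|f_t'''|\lesssim1/\omega_t$. Taylor's formula gives
$$\mathbb Ef_{t+1}(M_{t+1})-\mathbb Ef_t(M_t)=\frac{\gamma^{2t}}2\,\mathbb E\big[f_{t+1}''(M_t)(d_t^2-\sigma^2)\big]+O\Big(\frac{\gamma^{2t}\tau\sigma^2}{\omega_{t+1}}\Big).$$

Put $m'=\lceil3\tau\log H\rceil$ and $t'=\max\{t-m',0\}$. Telescoping shows that $|M_t-M_{t'}|\le m'+2\tau$. Replacing $M_t$ by $M_{t'}$ on the right therefore costs $O(\gamma^{2t}m'\sigma^2/\omega_{t+1})$. After this replacement, the expectation is zero if $t'=0$. Otherwise it is $O(\tau^2e^{-m'/\tau})=O(1/H)$, by (1).

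Since $\omega_{t+1}\ge\omega_t/4$,
$$\sum_t\frac{\gamma^{2t}\sigma^2}{\omega_{t+1}}\le4\sum_t\frac{\omega_t-\omega_{t+1}}{\omega_t}\le4\log\omega_0\lesssim\log H.$$
Sum over $t$, and remove the added unit variance at cost $O(1)$. For every $s$, we obtain
$$W_1\Big(F^\pi(s),\ \mathcal N\Big(H\bar r,\frac{\sigma^2}{1-\gamma^2}\Big)\Big)\lesssim\tau\log^2H.$$

Now put $\hat d=r-\hat r+\gamma\hat v_m(s')-\hat v_m(s)$. Let $\sigma_1$ be its root mean square over a fresh transition, and let $\hat\sigma$ be its empirical root mean square over $n$ fresh transitions. Then
$$|\sigma_1-\sigma|\le|\hat r-\bar r|+2\|\hat v_m-v\|_{L^2(\mu)}.$$
If $\sigma_1=0$, then $\hat\sigma=0$. Otherwise $|\hat\sigma-\sigma_1|\le|\hat\sigma^2-\sigma_1^2|/\sigma_1$, and $|\hat d|\le3\tau$ gives $\mathbb E(\hat\sigma-\sigma_1)^2\le9\tau^2/n$.

Output $\mathcal N(H\hat r,\hat\sigma^2/(1-\gamma^2))$ at every state. The $W_1$ distance between two Gaussians is at most the difference of their means plus the difference of their standard deviations. By (10), the expected error is
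$$O\big(\tau\log^2H+H/\sqrt n\big)+\widetilde O\big(\sqrt{SH\tau^5/n}\big).$$
Markov's inequality completes the proof. ∎

### D.4 Part (d)

Let $m=\lceil H\log(2H)\rceil$ and $G_j=\sum_{t<m}\gamma^tr_{j+t}$. Let $\Phi$ be the CDF of $G_0$. Truncation changes a return by at most $1/2$, so $\Phi$ is within $\tau+1/2\le3\varepsilon/4$ of every $F^\pi(s)$. At every state, output the empirical CDF $\widehat\Phi$ of $G_0,\dots,G_{n-1}$.

Put $p(x)=\min\{\Phi(x),1-\Phi(x)\}$. By (1), the covariance of $\mathbf 1\{G_0\le x\}$ and $\mathbf 1\{G_j\le x\}$ is at most $p(x)(1-1/\tau)^{\max\{j-m,0\}}$ in absolute value. Hence $\operatorname{Var}\widehat\Phi(x)\lesssim m\,p(x)/n$.

Applying (1) to the reward covariances gives $\operatorname{Var}G_0\lesssim\ell^2$. By Chebyshev's inequality, $\int_0^H\sqrt{p(x)}\,dx\lesssim\ell\log H$. Therefore
$$\mathbb E\int|\widehat\Phi-\Phi|\lesssim\ell\log H\,\sqrt{m/n}.$$
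By Markov's inequality, a trajectory of length $n+m=\widetilde O(H^2\tau/\varepsilon^2)$ suffices. ∎
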